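# Local or Entrapped: A Dichotomy for Random Walk Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random walk learning, each node decides where to send the model from what it sees nearby. Liu, El Rouayheb and Dwyer proposed to speed up such walks by breaking detailed balance with random jumps, at the price of some bias. We determine what designs of this kind can achieve on networks of bounded degree. Consider any rule that computes transition probabilities from a ball of fixed radius and uses every link with probability bounded below. We assume neither reversibility nor anything about the stationary distribution, and prove that exactly one of two things happens. In the first case, the rule mixes exponentially slowly on some networks and spends almost all its time on a few of their nodes. In the second, on every network, the stationary weight of a node is determined by its $R$-neighborhood up to error $e^{-\Omega(R)}$, and every set is hit in the same time as by simple random walk, up to constants. Metropolis–Hastings with Lévy jumps falls in the first case for all parameter values, already on rings with nearly homogeneous smoothness constants.

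## I. Introduction

Random walk learning trains a model without a server. The $n$ nodes of a graph hold losses $f_v$, and one copy of the model travels between them in order to solve

$$\min_\theta\ \frac1n\sum_{v\in V}f_v(\theta).\tag{1}$$

The designer chooses the transition matrix $P$ of the walk. Three choices are relevant here.

1. Simple random walk moves to a uniformly chosen neighbor.
2. Metropolis–Hastings (MH) targets the uniform distribution [3], or an importance distribution proportional to the smoothness constants $L_v$ [4].
3. MH with Lévy jumps (MHLJ) [1], [2] adds occasional uncorrected jumps, which free the walk from nodes with large $L_v$.

All three are local: a node computes its row of $P$ from its own neighborhood. The third gives up detailed balance and accepts an unknown stationary distribution in the hope of mixing faster. This opens a large design space, since any local recipe is now allowed. How much speed can a local rule buy with bias, and can the bias be corrected locally?

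We answer both questions. A rule that gains more than a constant factor on even one network is exponentially entrapped on others. For every rule that is never exponentially entrapped, the bias can be corrected locally.

### A. Previous Work

The performance of random walk SGD is governed by mixing times, hitting times and asymptotic variances [5], [6]. The bounds for MHLJ in [1], [2] are stated in terms of the mixing time or spectral gap of the perturbed chain.

Local rules with small hitting and cover times are studied in [7], [8]. These rules assign conductances to edges and are therefore reversible. The optimality results for MH in [9], [10] also assume reversibility. Nonreversible chains can be quadratically faster [11], [12]. Chains whose stationary flow is a sum of short cycles satisfy a sector condition, which makes them comparable to reversible chains [13], [14]. That theory starts from a known stationary measure. Here the stationary measure is the main unknown.

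Three earlier ideas enter our arguments. Mixing two drift-free dynamics can create a drift, as in Parrondo's paradox [15]. Stationary ratios are stable under changes to a few rows, in the spirit of [16]. Finally, for nearest-neighbor rules on paths, our dichotomy reduces to the elementary case of Livšic's theorem [17], because stationary ratios are then products of local factors. No such product formula is available once there are cycles or jumps. To our knowledge, no classification was known in that generality.

### B. Contributions

Our main result, Theorem 1, divides local rules into two classes. One is exponentially entrapped. The other has a locally computable stationary distribution and the speed of simple random walk on every network. Corollary 1 gives the consequences for the error gap of SGD. Proposition 1 places MHLJ in the first class by an explicit example.

### C. Organization

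Section II sets up the problem, Section III treats MHLJ, and Section IV states the dichotomy and its key lemmas. The Appendix contains the proofs.

## II. Problem Setting

### A. Network and Local Rules

Fix $\Delta\ge3$ and a set of labels, possibly infinite. A *network* is a finite connected graph $G=(V,E)$ of maximum degree at most $\Delta$, with a label on each node. The label is what a node discloses about its data, for example $L_v$. We write $B_R(v)$ for the ball of radius $R$ around $v$, viewed as a rooted, labelled, induced subgraph.

**Definition 1.** A *local rule* with radius $r\ge1$ and floor $\delta>0$ assigns a stochastic matrix $P$ to every network so that:

- The row $P(v,\cdot)$ is supported on $B_r(v)$ and determined by it. That is, every isomorphism between two such balls carries one row to the other.
- $P(u,v)\ge\delta$ whenever $u$ and $v$ are adjacent.

The stationary distribution of $P$ is denoted by $\nu$.

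### B. Importance Sampling and Jumps

As in [1], let the MH proposal include a self-loop, counted in $\deg$. For adjacent nodes,

$$P_{IS}(u,v)=\min\Big\{\frac1{\deg u},\frac{L_v}{L_u\deg v}\Big\}.$$

This is a local rule when the labels $L_v$ lie in a fixed compact subset of $(0,\infty)$. MHLJ uses

$$P=(1-p_J)P_{IS}+p_JP_{\text{Lévy}},\qquad 0<p_J<1.$$

Here $P_{\text{Lévy}}$ makes a random number of simple random walk steps, drawn from a geometric law truncated to $\{1,\dots,r_J\}$. The jumps provide a floor, so MHLJ is a local rule even when the $L_v$ are unrestricted.

### C. Random Walk Learning

Given positive weights $w$, the model is updated by

$$\theta^{t+1}=\theta^t-\gamma_t\,w(v_t)\nabla f_{v_t}(\theta^t).$$

Assume that each $f_v$ is $\mu$-strongly convex and that $\|\nabla f_v(\theta^*)\|\le\sigma_*$ at the solution $\theta^*$ of (1). The mean update vanishes at the minimizer $\theta_w$ of $\sum_v\nu(v)w(v)f_v$. We call $\|\theta_w-\theta^*\|$ the *error gap*.

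We measure speed by the hitting times $T_S=\min\{t\ge0:v_t\in S\}$, by the mixing time $t_{\rm mix}$ at total variation distance $1/4$, and by

$$\tau(P)=\sup_{h\ne0,\ \nu(h)=0}\frac{\langle h,(I-P)^{-1}h\rangle_\nu}{\|h\|_\nu^2}.$$

The number $2\tau(P)-1$ is the worst-case ratio between the asymptotic variance of an average along the walk and that of an i.i.d. average. We write $t_{\rm rel}(G)$ for the inverse spectral gap of simple random walk on $G$.

## III. Entrapment Caused by Jumps

It is argued in [1] that jumps shorten the mixing time because they improve connectivity. They can have the opposite effect.

**Proposition 1.** Fix any parameters of MHLJ and any $\lambda>1$. There are $c',C'>0$ such that, for all large $n$ divisible by $4$, the ring $\mathbb Z_n$ has labels $L_v\in\{1,\lambda,\lambda^2\}$ for which

$$t_{\rm mix}(P_{IS})\le C'n^2\log n,\qquad t_{\rm mix}(P)\ge e^{c'n},\qquad \nu(v)\le C'e^{-c'\operatorname{dist}(v,\{0,n/2\})}.$$

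The mechanism is a ratchet. On the repeating pattern $1,\lambda,\lambda^2$, neither MH nor the jumps have a net drift, but their mixture does. Orienting the pattern toward two nodes traps the walk near them. This is consistent with the convergence bound of [1], but it shows that the mixing time in that bound can be exponential.

## IV. Dichotomy Result

From now on, $C$, $c$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $(r,\Delta,\delta)$.

**Theorem 1 (Dichotomy).** Every local rule satisfies exactly one of the following.

**(A) Entrapped.** There are $c',C'>0$ and arbitrarily large networks, using a fixed finite set of labels, on which $t_{\rm mix}\ge e^{c'n}$. On these networks, for every $k$, the $k$ heaviest nodes carry stationary mass at least $1-C'e^{-c'k}$.

**(B) Tame.** The following hold on every network with $n\ge2$ nodes.

1. $\nu(v)\asymp1/n$ for all $v$.
2. For each $R\ge1$ there is a weight $W_R(v)\asymp1$, determined by the rule and the ball $B_R(v)$ alone, such that
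$$\Big|\frac{Z\,\nu(v)}{W_R(v)}-1\Big|\le Ce^{-cR}\quad\text{for all }v,$$
where $Z>0$ does not depend on $v$.
3. For every nonempty $S\subsetneq V$, the mean hitting time of $S$ from stationarity is within a factor $C$ of that of simple random walk. The same holds for all commute times. Moreover,
$$\tau(P)\asymp t_{\rm rel}(G),\qquad t_{\rm mix}\ge c\,t_{\rm rel}(G).$$
If $P(v,v)\ge\delta$ for all $v$, then also $t_{\rm mix}\le C\,t_{\rm rel}(G)\log n$.

In particular, the worst-case hitting time of a local rule is either $\Theta(n^2)$ or exponential. No intermediate growth rate occurs.

**Corollary 1 (Error gap).** Let the labels be the constants $L_v$.

- In case (A), let $w$ be any positive weights computed from balls of a fixed radius. The networks in (A) admit losses $f_v(\theta)=\frac{L_v}2(\theta-a_v)^2$, with $a_v\in\{0,1\}$, for which $\theta^*\to0$ and $\theta_w\to1$.
- In case (B), the weights $w=1/W_R$ give error gap at most $Ce^{-cR}\sigma_*/\mu$ on every network.

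**Remark 1 (One network decides).** The constants in (B) do not depend on the particular rule. A rule is therefore entrapped as soon as it beats simple random walk by more than $C$ on a single network, or favors one node over another by more than $C$. With a fixed radius and floor, importance sampling over an unbounded range always leads to (A).

**Remark 2 (Tame rules need not have a local target).** Let $Q$ be MH for the uniform distribution, and let $a_v\in[0,1/3]$ be the label. From $v$, take two steps of $Q$ with probability $a_v$ and one step otherwise. Then $I-P=(I+\operatorname{diag}(a)Q)(I-Q)$, so

$$\nu\propto\mathbf 1\sum_{k\ge0}(-\operatorname{diag}(a)Q)^k.$$

The entries on the right lie in $[1/2,3/2]$, so the rule is tame. The series involves labels at every distance, with exponentially decaying influence.

**Remark 3 (Scope).** The theorem concerns memoryless walks with bounded degrees, bounded jumps and a floor. It does not cover walks that retain a direction of motion, such as those of [11]. Its constants are not optimized, and it leaves room for useful constant-factor gains. The proof only takes induced subgraphs, subdivides edges and adds bridges, so the dichotomy also holds within trees and within planar graphs.

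The proof has three parts. First, a large imbalance on one network can be amplified.

**Lemma 1.** There is $K=K(r,\Delta,\delta)$ such that (A) holds if some network has nodes with $\nu(u)>K\nu(v)$.

For the remaining lemmas we may thus assume that

$$\max\nu\le K\min\nu\quad\text{on every network.}\tag{2}$$

Second, we must limit the speed without knowing $\nu$. We do this by running the rule on the level sets of a test function. Let $\mathcal E(g)=\sum_{uv\in E}(g(u)-g(v))^2$.

**Lemma 2.** For every $f\ge0$ there is a measure $m$ with $f\le m\le Kf$ such that $|m(I-P)g|\le C\sqrt{\mathcal E(f)\mathcal E(g)}$ for all $g$.

Third, we must compare stationary measures on different networks, which requires a common unit. Fix one label and call it *blank*. A *tail* is a pendant path of $2N+1$ blank nodes, where $N$ is large. Its middle node is its *gauge*.

**Lemma 3.** There are $\eta_N\to0$ such that the gauges $o,o'$ of any two disjoint tails in a network satisfy $|\nu(o)/\nu(o')-1|\le\eta_N$.

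A *marked network* has one distinguished tail, and the remaining nodes form its *core*. We scale its stationary measure $\nu$ to equal $1$ at the gauge. To put a *probe* at a node $x$, subdivide an edge at $x$ by a blank node and hang from that node a blank path of at least $2N+1$ nodes. For a core node $x$, let $\nu_x$ be the resulting stationary measure, scaled in the same way and restricted to the old nodes. Put $\xi_x=\nu_x/\nu-1$.

A probe disturbs the rule near $x$ in an arbitrary way. The main difficulty is to show that the disturbance does not spread.

**Lemma 4.** For core nodes $x,y$, we have $|\xi_x(y)|\le Ce^{-c\operatorname{dist}(x,y)}+C\eta_N$.

## Appendix

### A. Notation and Basic Tools

We use three standard facts about irreducible finite chains with stationary distribution $\nu$. None requires reversibility.

- **(F1)** If $\nu(S)\le1/2$, then $t_{\rm mix}\ge\nu(S)\big/\big(4\sum_{u\in S,v\notin S}\nu(u)P(u,v)\big)$ [18, Ch. 7].
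- **(F2)** The worst-case total variation distance $d(t)$ is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$ [18, Ch. 4].
- **(F3)** Starting from $u$, the expected number of visits to $u$ before $T_v$ is $\nu(u)(\mathbb E_uT_v+\mathbb E_vT_u)$ [19, Ch. 2].

Put $\rho=2r+2$ and $B(x)=B_\rho(x)$. The *oscillation* of a function on a set is its maximum minus its minimum, and $\operatorname{osc}_xg$ is the oscillation of $g$ on $B(x)$. Since degrees are bounded,

$$\sum_x(\operatorname{osc}_xg)^2\le C\mathcal E(g).\tag{3}$$

Measures are row vectors and may be signed.

**Attachments.** An *attachment at $x$* subdivides an edge at $x$ by a blank node and joins that node to another network by one edge. Probes are examples. Watch the enlarged chain only when it is in the old node set. The stationary measure of this watched chain is the restriction of the enlarged stationary measure.

Only rows in $B_{r+1}(x)$ change, and excursions return to $B_r(x)$. The watched chain therefore has matrix $P+A_x$, where $A_x$ has zero row sums and is supported on $B(x)\times B(x)$. Its steps have length at most $\rho$, and each edge has probability at least $\delta^2$.

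Counting visits during excursions expresses the stationary mass of any new node as a nonnegative linear functional of the masses on $B(x)$. This functional and $A_x$ depend only on $B(x)$ and the attachment. For attachments more than $2\rho$ apart, the matrices $A_x$ add.

**Regular matrices.** Call a stochastic matrix $Q$ on a network *regular* if its steps have length at most $\rho$, each edge has probability at least $\delta^2$, and its stationary ratios are at most $K$. Under (2), all the watched chains above are regular. When working under (2), we scale stationary measures to lie in $[1/K,K]$. Then

$$\langle g,(I-Q)g\rangle_\nu=\tfrac12\sum_{u,v}\nu(u)Q(u,v)(g(u)-g(v))^2\asymp\mathcal E(g).\tag{4}$$

The *defect* of a measure $m$ is $m(I-Q)$. Where the defect vanishes, $m/\nu$ is harmonic for the time reversal of $Q$. Below, "harmonic" always refers to this reversal. It too has steps of length at most $\rho$ and edge probabilities at least $c$.

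A *dipole at $x$* is a measure $\sigma$ on $B(x)$ with total mass zero. For example, $mA_x$ is a dipole for every $m$. The *potential* of $\sigma$ is $m/\nu$, where $m$ has defect $\sigma$. It exists and is unique up to an additive constant. Let $\Gamma_Q(x,U)$ be the largest oscillation on $U$ of the potential of a dipole at $x$ with $\|\sigma\|_1\le1$.

**Lemma 5.** Let $Q$ be regular.

(a) The potential $\phi$ of a dipole $\sigma$ satisfies $\mathcal E(\phi)\le C\|\sigma\|_1^2$ and has oscillation at most $C\|\sigma\|_1$ on $V$.

(b) Let $Q'=Q+A$ be regular, with $A$ supported on $B(y)\times B(y)$. If $y=x$ or $B(y)\subseteq U$, then $\Gamma_{Q'}(x,U)\le C\,\Gamma_Q(x,U)$.

(c) For each $D$ there is $C_D$, depending also on $(r,\Delta,\delta)$, such that
$$\sum_y\big[\Gamma_Q(x,B_{2D}(y))^2+\Gamma_Q(y,B_{2D}(x))^2\big]\le C_D.$$

*Proof.* (a) Let $\sigma$ be a dipole at $x$. By (4) and (3),

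$$c\,\mathcal E(\phi)\le\sigma(\phi)\le\|\sigma\|_1\operatorname{osc}_x\phi\le C\|\sigma\|_1\sqrt{\mathcal E(\phi)}.$$

By the maximum principle, $\phi$ attains its extreme values on $B(x)$.

(b) Write $\Gamma=\Gamma_Q(x,U)$, and let $\sigma$ be a dipole at $x$ with $\|\sigma\|_1\le1$.

Suppose $B(y)\subseteq U$. Choose $m$ with $Q$-defect $\sigma$ and $m=O(\Gamma)$ on $U$. Its $Q'$-defect is $\sigma-mA$, and $\|mA\|_1=O(\Gamma)$. By (a), a correction of size $O(\Gamma)$ at each node makes the $Q'$-defect equal to $\sigma$. The corrected measure is still $O(\Gamma)$ on $U$.

Suppose $y=x$. By (a), choose $m=O(1)$ with $Q'$-defect $\sigma$. Both $m$ and the stationary measure $\nu'$ of $Q'$ have $Q$-defects that are bounded dipoles at $x$. Hence $m/\nu$ and $\nu'/\nu$ have oscillation $O(\Gamma)$ on $U$, and so does their ratio.

(c) Dipoles at $x$ are spanned by the boundedly many measures $1_a-1_x$ with $a\in B(x)$. The first sum is thus bounded by (a) and the version of (3) for radius $2D$.

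For the second sum, take $u,u'\in B_{2D}(x)$ and solve $(I-Q)g=1_u/\nu(u)-1_{u'}/\nu(u')$. By (4), $c\,\mathcal E(g)\le g(u)-g(u')\le\sqrt{4D\,\mathcal E(g)}$, so $\mathcal E(g)\le CD$. If $\phi$ is the potential of a dipole $\sigma$ at $y$, then

$$|\phi(u)-\phi(u')|=|\sigma(g)|\le\|\sigma\|_1\operatorname{osc}_yg.$$

Sum the squares over $y$ using (3), and then over $u,u'$. ∎

**Lemma 6.** Let $u$ be harmonic on $B_D(v)$ for a regular matrix, with $|u|\le M$ on $B_{D+\rho}(v)$. Suppose that $|u(y)|\le C_0\operatorname{osc}_yu+\beta$ for all $y\in B_D(v)$. Then $|u(v)|\le2\beta+CMe^{-cD}$, with constants depending also on $C_0$.

*Proof.* Run the reversed chain $X_j$ from $v$. The sequence $u(X_j)$ is a martingale for $j\le D/\rho$. Put $s_j=\mathbb E\,u(X_j)^2-2\beta^2$. From $y$, the chain follows a shortest path to any given node of $B(y)$ with probability at least $c$. By orthogonality of martingale increments, for $j+\rho\le D/\rho$,

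$$s_{j+\rho}-s_j\ge c\,\mathbb E(\operatorname{osc}_{X_j}u)^2\ge c_1s_j,$$

where $c_1=c/(2C_0^2)$. Hence $s_0\le M^2(1+c_1)^{-\lfloor D/\rho^2\rfloor}$. ∎

### B. Intermediate Lemmas

**Proof of Lemma 1.** Consider two chains on a network, each with steps of length at most $\rho$ and edge probabilities at least $\delta^2$. Suppose first that they differ only in row $x$.

For $y\ne x$, let $M(y)$ be the largest expected number of visits to $y$ before $T_x$, over starting points in $B(x)\setminus\{x\}$. It is the same for both chains. The ratio $\nu(y)/\nu(x)$ is the expected number of visits to $y$ in an excursion from $x$. It is at most $M(y)$. It is also at least $\delta^{2\rho}M(y)$, because the excursion may begin with a shortest path to the best starting point. Changing one row at a time, we conclude that changing $j$ rows alters each stationary ratio by a factor of at most $\delta^{-4\rho j}$.

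Let $b$ be the largest size of a ball of radius $\rho$, and put $K=2\delta^{-8\rho b-3}$. Suppose that $\nu(u)>K\nu(v)$ in a network $G$. Adjacent nodes have stationary ratio at most $1/\delta$, so $\operatorname{dist}(u,v)>2\rho$.

Take copies $G_{\pm1},\dots,G_{\pm k}$ of $G$. Link $v_1$ to $v_{-1}$. For $1\le i<k$, link $u_i$ to $v_{i+1}$ and $u_{-i}$ to $v_{-i-1}$. A link subdivides an edge at each of its two nodes and joins the two new nodes. Use the same edges in all copies, and let $\hat\nu$ be the stationary distribution of the resulting network.

Seen from one copy, the rest consists of at most two attachments, which change at most $2b$ rows. Therefore

$$\hat\nu(v_{i+1})\ge\delta^3\hat\nu(u_i)\ge\delta^{3+8\rho b}K\,\hat\nu(v_i)=2\hat\nu(v_i).$$

Within a copy, including its subdivision nodes, all masses are comparable, with constants depending on $G$ but not on $k$. Thus $\hat\nu(G_{\pm i})\le C'2^{i-k}$, which gives the concentration in (A). By symmetry each half of the network has mass $1/2$. The flow out of a half is at most $\hat\nu(G_1)$, so (F1) gives exponential mixing time. ∎

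**Proof of Lemma 2.** For $t\ge0$, apply the rule to each component of the subgraph induced by $V_t=\{f>t\}$. This gives a matrix $P_t$. By (2), it has a stationary measure $\nu_t$ with $1\le\nu_t\le K$ on $V_t$. Extend $\nu_t$ by zero and set $m=\int_0^\infty\nu_t\,dt$. Then $f\le m\le Kf$, and

$$\nu_t(I-P)g=\sum_{x\in V_t}\nu_t(x)\big(P_tg(x)-Pg(x)\big).$$

The term for $x$ is at most $K\operatorname{osc}_xg$ in absolute value. By locality, it vanishes when $B_r(x)\subseteq V_t$. It therefore contributes only for $t$ in an interval of length at most $\operatorname{osc}_xf$. This gives

$$|m(I-P)g|\le K\sum_x\operatorname{osc}_xf\,\operatorname{osc}_xg.$$

Cauchy–Schwarz and (3) finish the proof. ∎

**Proof of Lemma 3.** Consider all networks and nodes $o$ such that $B_N(o)$ is a blank path of $2N+1$ nodes. Let $\omega_N$ be the supremum of the oscillation of the stationary measure on $B_{2\rho}(o)$.

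Deep inside such a path, the rule is a fixed symmetric, irreducible walk on $\mathbb Z$ with bounded steps. This walk is recurrent, so its bounded harmonic functions are constant. If $\omega_N$ did not tend to zero, a subsequential limit of stationary measures would be a bounded nonconstant harmonic function. Hence $\omega_N\to0$.

Now let $G$ have gauges $o,o'$. Delete the nodes beyond them to obtain $G_0$. Form a chain of $k$ copies of $G_0$, identifying $o'$ in each copy with $o$ in the next. Let $\hat\nu$ be its stationary measure.

Fix an interior copy. Let $\hat Q$ be the long chain watched on that copy, and let $Q$ be the chain of $G$ watched on $G_0$. As with attachments, both are regular, and $\hat Q-Q$ is a sum of two matrices with zero row sums, supported on $B(o)^2$ and $B(o')^2$. So the $Q$-defect of $\hat\nu$ is a sum of dipoles at $o$ and $o'$.

On $B_{2\rho}(o)$, the measure $\hat\nu$ is a multiple of $\nu$ up to $O(\omega_N)$, and likewise near $o'$. Both dipoles thus have norm $O(\omega_N)$. Lemma 5(a) gives, in every interior copy,

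$$\frac{\hat\nu(o')}{\hat\nu(o)}=\frac{\nu(o')}{\nu(o)}\,(1+O(\omega_N)).$$

The product of the left sides telescopes and lies in $[1/K,K]$ by (2). Taking $(k-2)$-th roots and letting $k\to\infty$ proves the lemma with $\eta_N=C\omega_N$. ∎

**Proof of Lemma 4.** Write $\eta=\eta_N$, and let $o$ be the distinguished gauge. Subscripts on $\nu$ list the probes present, and these measures all equal $1$ at $o$. Let $\ell_y$ be the functional giving the mass of the gauge of a probe at $y$. By Lemma 3, $\ell_y(\nu_y)$ and $\ell_y(\nu_{xy})$ equal $1+O(\eta)$. In particular, $\ell_y$ has bounded coefficients.

Let $\epsilon(k)$ be the supremum of $|\xi_x(y)|$ over all marked networks, probes, and core nodes with $\operatorname{dist}(x,y)\ge k$. Then $\epsilon(k)\le K^2$. It suffices to find a constant $D'$ such that

$$\epsilon(k+D')\le\tfrac12\epsilon(k)+C\eta\qquad(k\ge3\rho).\tag{5}$$

*Step 1: Values are controlled by oscillations.* Let $x,y$ be core nodes more than $2\rho$ apart, and put $Q=P+A_x+A_y$. We claim that

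$$|\xi_x(y)|\le C\Big(\operatorname{osc}_y\xi_x+\Gamma_Q\big(x,B(y)\cup\{o\}\big)\operatorname{osc}_x\xi_y+\eta\Big).\tag{6}$$

Denote the expression in parentheses by $\omega$. Put $s=1+\xi_x(y)$, $t=1+\xi_y(x)$ and $m=\nu_x/s+\nu_y/t-\nu$. Note that $s,t\asymp1$. Since $\nu_x(I-P)=\nu_xA_x$, and similarly for $y$,

$$m(I-Q)=-(\nu_y/t-\nu)A_x-(\nu_x/s-\nu)A_y.$$

These dipoles have norms $O(\operatorname{osc}_x\xi_y)$ and $O(\operatorname{osc}_y\xi_x)$. By the definition of $\Gamma_Q$ and Lemma 5(a), $m/\nu_{xy}$ has oscillation $O(\omega)$ on $B(y)\cup\{o\}$. Consequently,

$$\ell_y(m)=m(o)+O(\omega)=1/s+1/t-1+O(\omega).$$

On $B(y)$ we also have $m=\nu_y/t+O(\omega)$, so $\ell_y(m)=1/t+O(\omega)$. Subtracting gives $1/s-1=O(\omega)$, which is (6).

*Step 2: Oscillations are small for weakly coupled pairs.* Fix $D\ge4\rho$. The constants in this step do not depend on $D$. Let $x,z$ be core nodes of a marked network $G$ with $\operatorname{dist}(x,z)\ge k+2D$, and put $\Gamma=\Gamma_P(x,B_{2D}(z))$. We claim that

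$$\operatorname{osc}_z\xi_x\le C\beta,\qquad\beta:=(\Gamma+e^{-cD})\,\epsilon(k)+\eta.\tag{7}$$

Put a probe with $2N+1+2D$ nodes at $z$. Call the result $H$, and mark it by the *new* tail. The ball of radius $2D$ around $z$ then lies in the core of $H$. Let $u$ be the function $\xi_x$ computed in $H$. On this ball, $u$ is harmonic and $|u|\le\epsilon(k)$.

We apply (6) in $H$ at each $y\in B_D(z)$. The factor $\operatorname{osc}_x\xi_y$ is at most $2\epsilon(k)$. Its coefficient is at most $C\Gamma$, for the following reason. Lemma 5(b) passes from $P$ to $P+A_z$. The potential in $H$ of a dipole at $x$ restricts to its potential for $P+A_z$. On the new nodes, including the new gauge, it lies between its extreme values on $B(z)$, by the maximum principle. Two more applications of Lemma 5(b) add the probes at $x$ and $y$. Therefore

$$|u(y)|\le C\big(\operatorname{osc}_yu+\Gamma\epsilon(k)+\eta\big)\qquad(y\in B_D(z)).$$

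Lemma 6 now gives $u=O(\beta)$ on the ball $B(z)$ of $G$. By Lemma 3, rescaling from the new gauge to the old one costs a factor $1+O(\eta)$. Hence $\nu_{xz}-\nu_z=O(\beta)$ on $B(z)$.

We next remove the probe at $z$. On $G$, put $m=\nu_{xz}-\nu_z+\nu$. Then

$$m(I-P-A_x)=(\nu_{xz}-\nu_z)A_z+(\nu_z-\nu)A_x.$$

The first dipole has norm $O(\beta)$. The second has norm $O(\epsilon(k))$, because $|\xi_z|\le\epsilon(k)$ on the core nodes of $B_{2\rho}(x)$. If $B(x)$ meets the tail of $G$, the maximum principle extends this bound to the tail.

By Lemma 5(a) and (b), $m/\nu_x$ has oscillation $O(\beta)$ on $B(z)$. Since $m=\nu+O(\beta)$ there, (7) follows.

*Step 3: Contraction.* Let $x,y_0$ be core nodes with $\operatorname{dist}(x,y_0)\ge k+D'$. The function $\xi_x$ is harmonic outside $B(x)$. By the maximum principle, there is a sequence of nodes from $y_0$ to $B(x)$, with steps of length at most $r$, along which $|\xi_x|\ge|\xi_x(y_0)|$.

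Deleting tail nodes leaves steps of length at most $\rho$. So the sequence contains at least $(D'-2D)/\rho$ distinct core nodes at distance at least $k+2D$ from $x$. If $D'$ is large enough in terms of $D$, Lemma 5(c) shows that one of them, $y$, satisfies

$$\Gamma_P(x,B_{2D}(y))+\Gamma_P(y,B_{2D}(x))\le e^{-cD}.$$

Apply (7) to the pairs $(x,y)$ and $(y,x)$. Insert both bounds in (6), where $\Gamma_Q\le C$ by Lemma 5(a). We obtain

$$|\xi_x(y_0)|\le|\xi_x(y)|\le Ce^{-cD}\epsilon(k)+C\eta.$$

Choose first $D$ with $Ce^{-cD}\le1/2$, and then $D'$. This proves (5). ∎

### C. Proof of Theorem 1 and Corollary 1

If (2) fails, Lemma 1 gives (A). Otherwise (B1) holds, which excludes (A). It remains to derive (B2) and (B3) from (2).

**Proof of (B2).** For $R$ below a constant, take $W_R=1$. Otherwise, choose $N$ with $\eta_N\le e^{-R}$. We construct a weight that depends on $B_{4R+1}(v)$, which suffices after changing the constants.

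*Marked networks.* Suppose that two marked networks, with stationary measures $\nu$ and $\nu'$, contain the same ball $U=B_R(v)$ in their cores. We show that

$$\nu'(v)=\nu(v)+O(e^{-cR}).\tag{8}$$

The function $u=\nu'/\nu-1$ is harmonic on $U'=B_{R-\rho}(v)$. For $x\in B_{R/2}(v)$, put the same probe at $x$ in both networks. Set $s=1+u(x)$ and define on $U$

$$m=(\nu'_x-\nu')-s(\nu_x-\nu).$$

By Lemma 4, $m=O(e^{-cR})$ on $U\setminus U'$. On $U'$,

$$m(I-P-A_x)=(\nu'-s\nu)A_x,$$

which is a dipole of norm $O(\operatorname{osc}_xu)$. Lemma 5(a) provides a measure $\zeta=O(\operatorname{osc}_xu)$ on the first network with this defect. The function $(m-\zeta)/\nu_x$ is harmonic on $U'$ for $P+A_x$. The maximum principle thus gives $m=O(\operatorname{osc}_xu+e^{-cR})$ throughout $U$.

On the other hand, Lemma 3 gives $\ell_x(m)=1-s+O(\operatorname{osc}_xu+\eta_N)$. Therefore

$$|u(x)|\le C\operatorname{osc}_xu+Ce^{-cR}\qquad(x\in B_{R/2}(v)),$$

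and Lemma 6 proves (8).

*General networks.* From $B_{4R+1}(v)$, a node can tell whether $G$ has diameter at most $4R$. If so, it sees all of $G$ and takes as its weight $n$ times its stationary probability.

Otherwise, it forms a marked network from $B_{2R}(v)$ by putting a probe at a node at distance $2R$ from $v$. Let $W(v)$ be the stationary mass of $v$ in this marked network. Then $W(v)\in[1/K,K]$.

Choose nodes $a,b$ of $G$ more than $4R$ apart. Let $\nu_a,\nu_b,\nu_{ab}$ be the stationary measures with the indicated probes, restricted to $G$. Scale each to equal $1$ at one of its gauges. By Lemmas 3 and 4,

$$\nu_{ab}-\nu_a=O(e^{-cR})\ \text{ off }B_{2R}(b),\qquad\nu_{ab}-\nu_b=O(e^{-cR})\ \text{ off }B_{2R}(a).$$

The measure $m=\nu_a+\nu_b-\nu_{ab}$ satisfies

$$m(I-P)=(\nu_a-\nu_{ab})A_a+(\nu_b-\nu_{ab})A_b.$$

By Lemma 5(a), $m=Z\nu+O(e^{-cR})$ for some constant $Z$. Every node $v$ lies outside one of the two balls, say $B_{2R}(b)$. Then (8) gives

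$$m(v)=\nu_b(v)+O(e^{-cR})=W(v)+O(e^{-cR}).$$

This proves (B2). ∎

**Proof of (B3).** *Hitting times.* Let $h\ge0$ be nonzero and vanish on $S$. Put $g(x)=\mathbb E_x\sum_{t<T_S}h(v_t)$. Then $g=0$ on $S$ and $(I-P)g=h$ off $S$. By (4), $\langle h,g\rangle_\nu\asymp\mathcal E(g)$. Define

$$M=\sup\Big\{\frac{(\sum_vf(v)h(v))^2}{\mathcal E(f)}:\ f\ge0,\ f\ne0,\ f|_S=0\Big\}.$$

Taking $f=g$ gives $\langle h,g\rangle_\nu\le CM$. Conversely, for an admissible $f$, the measure $m$ of Lemma 2 vanishes on $S$. Hence

$$\sum_vf(v)h(v)\le m(h)=m(I-P)g\le C\sqrt{\mathcal E(f)\langle h,g\rangle_\nu}.$$

Thus $\langle h,g\rangle_\nu\asymp M$. The number $M$ does not depend on the rule, and the same estimate applies to simple random walk. The choice $h=1_{V\setminus S}$ compares mean hitting times. The choice $S=\{v\}$ and $h=1_u$ compares commute times, by (F3).

*Asymptotic variance.* Let $\lambda_2\asymp1/t_{\rm rel}(G)$ be the smallest positive eigenvalue of the graph Laplacian. Given $h$ with $\nu(h)=0$, solve $(I-P)g=h$ with $\sum_vg(v)=0$. Then

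$$\langle h,g\rangle_\nu\le\|h\|_\nu\|g\|_\nu\le C\|h\|_\nu\sqrt{\mathcal E(g)/\lambda_2}.$$

Together with (4), this gives $\tau(P)\le C/\lambda_2$.

For the converse, the positive and negative parts of an eigenvector for $\lambda_2$ both satisfy $\mathcal E(f)\le\lambda_2\sum f^2$. Choose as $f$ one whose support has at most half of the stationary mass. Take $m$ from Lemma 2, and let $h$ be $m/\nu$ minus its stationary mean. The condition on the support gives $\|h\|_\nu^2\ge\frac12\|m/\nu\|_\nu^2\ge c\sum f^2$. With $(I-P)g=h$, we get

$$\|h\|_\nu^2=m(I-P)g\le C\sqrt{\mathcal E(f)\mathcal E(g)}\le C\sqrt{\lambda_2}\,\|h\|_\nu\sqrt{\langle h,g\rangle_\nu}.$$

Hence $\tau(P)\ge c/\lambda_2$.

*Mixing time.* Let $\Pi$ be the projection onto constants in $L^2(\nu)$. The operator $P^t-\Pi$ has norm at most $2$ on $L^1(\nu)$ and at most $2d(t)$ on $L^\infty$. By interpolation, its norm on $L^2(\nu)$ is at most $2\sqrt{d(t)}$. Summing over $t$ with (F2) gives $\tau(P)\le7t_{\rm mix}$.

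If $P(v,v)\ge\delta$ for all $v$, write $P=\delta I+(1-\delta)P'$, where $P'$ is a contraction on $L^2(\nu)$. For $\nu(g)=0$, expanding the square gives

$$\|Pg\|_\nu^2\le\|g\|_\nu^2-2\delta\langle g,(I-P)g\rangle_\nu\le(1-c\lambda_2)\|g\|_\nu^2.$$

With (B1), this yields $t_{\rm mix}\le C\lambda_2^{-1}\log n$. ∎

**Proof of Corollary 1.** In case (A), $L$ and $w$ take finitely many positive values on the given networks. Set $a_v=1$ on the $\lfloor\sqrt n\rfloor$ heaviest nodes and $a_v=0$ elsewhere. Then

$$\theta^*=\frac{\sum_vL_va_v}{\sum_vL_v}\to0,\qquad\theta_w=\frac{\sum_v\nu(v)w(v)L_va_v}{\sum_v\nu(v)w(v)L_v}\to1.$$

In case (B), $\theta_w$ minimizes $\frac1n\sum_v(1+e_v)f_v$, where $|e_v|\le Ce^{-cR}$ and $1+e_v\ge c$. This function is $c\mu$-strongly convex, and its gradient at $\theta^*$ has norm at most $Ce^{-cR}\sigma_*$. ∎

### D. Proof of Proposition 1

Here constants may depend on $\lambda$ and on the parameters of MHLJ, and $\nu$ is a probability distribution.

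*The drift.* First run MHLJ on $\mathbb Z$ with $L_i=\lambda^{i\bmod3}$. Let $\alpha=(1-p_J)/3$. Let $\beta>0$ be the probability that a step is a jump with displacement $1$ modulo $3$. The walk modulo $3$ moves from $i$ to $i+1$ with probability $a_i$ and to $i-1$ with probability $b_i$, where

$$a=(\alpha+\beta,\ \alpha+\beta,\ \alpha\lambda^{-2}+\beta),\qquad b=(\alpha+\beta,\ \alpha\lambda^{-1}+\beta,\ \alpha\lambda^{-1}+\beta).$$

Jumps have mean zero, so the mean displacement on $\mathbb Z$ from residue $i$ is $a_i-b_i$. The stationary weight of residue $i$ is proportional to $a_{i+1}a_{i+2}+a_{i+2}b_{i+1}+b_{i+1}b_{i+2}$. The average drift $s$ is therefore a positive multiple of

$$a_0a_1a_2-b_0b_1b_2=(\alpha+\beta)\,\alpha\beta\,(1-1/\lambda)^2>0.$$

Solving the Poisson equation modulo $3$ gives a periodic function $\chi$ such that $i+\chi(i)$ has drift exactly $s$ at every site. Steps are bounded, so $e^{-\kappa(v_t+\chi(v_t))}$ is a supermartingale for some $\kappa>0$.

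*The ring.* Put $h(v)=\operatorname{dist}(v,\{0,n/2\})$ and $L_v=\lambda^{(-h(v))\bmod3}$. Let $S=\{h\le r_J\}$. While $r_J\le h(v_t)\le n/4-r_J$, the process $-h(v_t)$ moves like the walk on $\mathbb Z$. Let $j\le k\le n/4-r_J$. By optional stopping, a walk started at height at most $j$ reaches $\{h\ge k\}$ before $S$ with probability at most $Ce^{-\kappa(k-j)}$.

This has two consequences for a node $v$ whose height exceeds a large constant. First, an excursion from $S$ visits $v$ with probability at most $Ce^{-\kappa h(v)}$. Second, a walk from $v$ reaches $S$ before returning to $v$ with probability at least $c$. Indeed, it may first take a large fixed number of steps toward $S$. After that, it reaches $S$ before height $h(v)-r_J$ with probability at least $1/2$.

For the chain watched on $S\cup\{v\}$, the stationary flows into and out of $v$ are equal. Hence $c\,\nu(v)\le Ce^{-\kappa h(v)}$. For nodes of bounded height this estimate is trivial.

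The arc $(-n/4,n/4]$ has mass $1/2$, by symmetry under rotation through $n/2$. The flow out of it is at most $Ce^{-\kappa n/4}$, so (F1) gives $t_{\rm mix}(P)\ge e^{c'n}$.

Finally, on these three labels $P_{IS}$ is a local rule with stationary ratios at most $\lambda^2$, so it is tame. On the ring it holds with probability at least $1/3$, and $t_{\rm rel}\asymp n^2$. Part (B3) of Theorem 1 gives $t_{\rm mix}(P_{IS})\le C'n^2\log n$. ∎
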